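# Directional Convergence of Stochastic Adaptive Optimization Algorithms on Nonsmooth Homogeneous Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Meng, Chen and Liu (2021) showed that the limit directions of AdaGrad, RMSProp and momentum-free Adam on homogeneous networks are KKT directions of max-margin problems. Their discrete-time theorem needs a smooth network, full batches and a restricted learning rate, and it does not show that the direction converges. We prove that the direction converges to a single KKT direction for discrete Adam, RMSProp, AdaGrad and SGD. The result allows ReLU activations, backpropagation, mini-batches, any constant learning rate and, except for AdaGrad, momentum. It holds as soon as one iterate has margin at least a fixed multiple of the logarithm of its norm and has small momentum. This condition is also necessary. The direction converges at rate $(\log\log k)^{-c}$, and an example shows that this form of rate cannot be improved. The main tool is a *robust chain rule* for tame Lipschitz functions.

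## 1 Introduction

An overparameterized classifier can fit its training set in many ways, and the optimizer decides which one is found. The predictions of a homogeneous network depend only on the direction of its parameters, so the question is where this direction goes. For gradient flow, every limit direction is a KKT direction of the $L^2$ max-margin problem (Lyu & Li, 2020). For definable networks there is only one such limit (Ji & Telgarsky, 2020).

Wang et al. (2021) extended both statements to the flows of adaptive algorithms without momentum. In discrete time they characterized the limit points for smooth networks with full batches, leaving nonsmoothness, momentum and sampling noise open. Schechtman & Schreuder (2025) later treated plain SGD on nonsmooth networks. They assume that the normalized margin stays bounded away from zero forever, and they obtain convergence to the *set* of KKT directions.

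**Our main result** removes these restrictions simultaneously. Let $w_k$ be the $k$-th iterate, $L$ the degree of homogeneity, and $q_{\min}(w)=\min_i y_i\Phi(w,x_i)$.

**Theorem 1 (Informal).** *Train a semialgebraic homogeneous network by mini-batch Adam, RMSProp, AdaGrad or SGD, with any constant learning rate and any stability constant $\varepsilon>0$. Suppose that at one iteration $q_{\min}(w)\ge A\log(2+\|w\|)$ and the momentum is small, where $A$ is a large constant. Then there are $c>0$ and a unit vector $\bar w$ with*
$$\Big\|\frac{w_k}{\|w_k\|}-\bar w\Big\|=O\big((\log\log k)^{-c}\big),$$
*and $\bar w$ is the direction of a KKT point of*
$$\min\ \tfrac12\|h_\infty^{-1/2}\odot w\|^2\quad\text{subject to}\quad y_i\Phi(w,x_i)\ge1\ \ \forall i .$$
*Here $h_\infty$ is the limit of the conditioner. It is isotropic for Adam, RMSProp and SGD.*

To our knowledge, for nonsmooth networks in discrete time, the uniqueness of the limit, the sufficiency of one good iterate and the rate are all new even for full-batch gradient descent.

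The **technical contributions** are the following.

1. We prove a chain rule, with polynomially small error, that remains valid when subgradients are collected near a curve instead of on it.
2. We use it to show that a surrogate margin is almost monotone, although no descent lemma is available.
3. We show that exponentially small perturbations do not destroy the convergence of tame subgradient flows.
4. We absorb momentum, sampling and the conditioner by grouping iterations into blocks. The argument is pathwise, so it covers cyclic, reshuffled and independent batches together.

## 2 Related Work

**Implicit regularization of gradient descent.** Soudry et al. (2018) established margin maximization for linear models, and Lyu & Li (2020) treated homogeneous networks. We use the smoothed margin of the latter paper and its Cauchy–Schwarz argument. Directional convergence is known for gradient flow (Ji & Telgarsky, 2020), and for gradient descent under second-order smoothness (Cai et al., 2025). The closest discrete nonsmooth result is that of Schechtman & Schreuder (2025). From them we take the idea of viewing the normalized iterates as a perturbed conservative flow of the margin on the sphere. They point out that their analysis does not derive stability of the margin from a single iterate.

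**Implicit regularization of adaptive algorithms.** The weighted problem for AdaGrad is due to Qian & Qian (2019) for linear models and to Wang et al. (2021) for networks. We follow them in rescaling by the limiting conditioner. For linear models with $\varepsilon>0$, Wang et al. (2022) handle momentum. Fan & Szepesvári (2026) study the crossover from sign-like to gradient-like updates in that setting.

The case $\varepsilon=0$ is different. Zhang et al. (2024) find an $\ell_\infty$ bias for linear models. Gronich & Vardi (2026a) treat momentum flows on smooth networks, assuming that the direction converges. Gronich & Vardi (2026b) show that the bias of the $\varepsilon=0$ Adam flow depends on the learning rate schedule. We keep $\varepsilon>0$, as in Wang et al. (2021).

**Convergence of subgradient sequences.** Lai & Song (2025) proved that bounded subgradient sequences of tame functions converge for decreasing steps of order $1/k$. Chzhen & Schechtman (2026) gave another proof, together with stationarity rates. Lemma 1 builds on their idea of following a trajectory through nested neighborhoods of strata. Their theorems concern exact subgradient steps with monotone step sizes, so they do not apply to our normalized iterates. Our lemma concerns arbitrary Lipschitz curves and does not need Lipschitz stratifications.

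## 3 Preliminaries

Let $q_i(w)=y_i\Phi(w,x_i)$ for $i\in[N]$ and $w\in\mathbb R^p$. Define
$$E(w)=\sum_i e^{-q_i(w)},\qquad F(w)=-\log E(w),\qquad \lambda_i(w)=\frac{e^{-q_i(w)}}{E(w)} .$$
Then $q_{\min}-\log N\le F\le q_{\min}$.

*Tame* means definable in a fixed polynomially bounded o-minimal structure. The reader may take it to mean semialgebraic. A *tame pair* $(f,G)$ consists of a tame locally Lipschitz function $f:\mathbb R^p\to\mathbb R$ and a tame conservative field $G$ for it (Bolte & Pauwels, 2021). Explicitly:

- $G$ is locally bounded, with closed graph and nonempty convex values.
- Along every absolutely continuous curve $x$, for almost every $t$, we have $(f\circ x)'(t)=\langle a,\dot x(t)\rangle$ for all $a\in G(x(t))$.

For a compact set or point $S$, we use the compact convex enlargement
$$G^\sigma(S)=\operatorname{conv}\{a+e:\ a\in G(x),\ \operatorname{dist}(x,S)\le\sigma,\ \|e\|\le\sigma\}.$$

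**Assumption 1.** There are fields $D_i$ and a number $L\ge1$ such that:

I. (Regularity) Each $(q_i,D_i)$ is a tame pair.

II. (Homogeneity) $q_i(sw)=s^Lq_i(w)$ and $D_i(sw)=s^{L-1}D_i(w)$ for $s>0$.

This covers bias-free feedforward networks with linear, convolutional, ReLU, leaky ReLU and max-pooling layers. The field $D_i$ may be the Clarke subdifferential or the convex hull of the possible outputs of backpropagation. The chain rule along rays gives
$$\langle a,w\rangle=Lq_i(w)\qquad\text{for all } a\in D_i(w).\tag{1}$$

### 3.1 Discrete Updates of Adaptive Algorithms

The mini-batch gradient at iteration $k\ge1$ is
$$g_k=-\sum_i\xi_{k,i}\,\omega_i(w_k)\,e^{-q_i(w_k)}a_{k,i},\qquad a_{k,i}\in D_i(w_k).$$
For a batch $\mathcal B_k$, the sampling weight is $\xi_{k,i}=\frac N{|\mathcal B_k|}\mathbf 1\{i\in\mathcal B_k\}$. The exponential loss has $\omega_i=1$, and the logistic loss has $\omega_i=(1+e^{-q_i})^{-1}$. We use only $\max\{0,1-E\}\le\omega_i\le1$. Multi-class cross-entropy is therefore included, by letting $i$ range over pairs of an example and a wrong class and letting $q_i$ be the difference of the two scores.

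Fix $\eta,\varepsilon>0$ and $\beta_1,\beta_2\in[0,1)$. Starting from $m_0=v_0=0$, let
$$m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad w_{k+1}=w_k-\eta\,h_k\odot m_k .$$
Let $\psi(v)$ be either $(\varepsilon+v)^{-1/2}$ or $(\varepsilon+\sqrt v)^{-1}$, applied coordinatewise.

| Algorithm | $v_k$ | $h_k$ |
|---|---|---|
| SGD | $0$ | $\mathbf 1$ |
| RMSProp | $\beta_2v_{k-1}+(1-\beta_2)g_k^2$ | $\psi(v_k)$ |
| Adam | $\beta_2v_{k-1}+(1-\beta_2)g_k^2$ | $(1-\beta_1^k)^{-1}\psi\big(v_k/(1-\beta_2^k)\big)$ |
| AdaGrad ($\beta_1=0$) | $v_{k-1}+g_k^2$ | $\psi(v_k)$ |

We call the batches *$B$-balanced from $k_*$* if, for all $i$, $k\ge k_*$ and $T\ge1$,
$$0\le\xi_{k,i}\le B,\qquad\Big|\sum_{l=k}^{k+T-1}(\xi_{l,i}-1)\Big|\le B\sqrt{T\log(2+k+T-k_*)} .\tag{2}$$

**Assumption 2.** (Sampling) For some $B$, the batches are $B$-balanced from infinitely many times.

If each epoch splits the data into equal batches, in any order, then (2) holds from every time with $B=2N$. For independent uniform batches of fixed size, take $B\ge N$. By Hoeffding's inequality and a union bound, (2) fails from a given stopping time with probability at most $2N\sum_{s\ge3}s^{1-2B^2/N^2}$. This tends to zero as $B\to\infty$, and the ergodic theorem then gives Assumption 2 almost surely.

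### 3.2 KKT Point

For a positive vector $h$, put $\|w\|_h=\|h^{-1/2}\odot w\|$ and consider
$$\min\ \tfrac12\|w\|_h^2\quad\text{subject to}\quad q_i(w)\ge1\ \ \forall i.\tag{$\mathcal P_h$}$$
A feasible $w$ is a *KKT point* if $h^{-1}\odot w=\sum_i\nu_ia_i$ with $a_i\in D_i(w)$, $\nu_i\ge0$ and $\nu_i(q_i(w)-1)=0$. For Clarke subdifferentials this is the notion used by Wang et al. (2021). A *KKT direction* is a positive multiple of a KKT point.

**Notations.** The norm $\|\cdot\|$ is Euclidean. The letters $C$ and $c$ denote positive constants that may change from line to line.

## 4 Main Results

Section 4.1 introduces a class of sequences and states that they converge in direction. Section 4.2 shows that all four algorithms produce such sequences. Section 4.3 compares the outcome with earlier results.

### 4.1 Approximate Adaptive Sequences: Definition and Results

**Definition 1.** Let $z_0,z_1,\dots$ be a finite or infinite sequence of nonzero vectors. Put $\rho_n=\|z_n\|_h$, $u_n=z_n/\rho_n$ and $\delta_n=\rho_n^{-P}$. We call it an *approximate adaptive sequence* of order $P$ with conditioner $h$ if
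$$z_{n+1}=z_n+\alpha_n\rho_n\,h\odot d_n,\qquad d_n=\sum_i\lambda_i(z_n)\,b_{n,i},$$
where $b_{n,i}\in D_i^{\delta_n}(u_n)$ and $0<\alpha_n\le\delta_n$.

**Theorem 2.** *Let Assumption 1 hold and let $\Gamma\ge1$. There are $P\ge3L+1$ and $\bar\rho$ with the following property. Let $(z_n)$ be an infinite approximate adaptive sequence of order $P$ with $h\in[\Gamma^{-1},\Gamma]^p$. Suppose that*
$$\rho_0\ge\bar\rho,\qquad F(z_0)\ge1,\tag{3}$$
*and that $\sum_n\alpha_n=\infty$. Then $\rho_n\uparrow\infty$, and $u_n$ converges to a KKT direction $u_\infty$ of $(\mathcal P_h)$. Moreover, $\|u_n-u_\infty\|=O((\log\rho_n)^{-c})$ for some $c>0$.*

### 4.2 Results for Adaptive Algorithms

**Theorem 3.** *Let Assumption 1 hold, and fix an algorithm and its hyperparameters. For all $B,V>0$ there is $A=A(B,V)$ with the following property. Suppose that the batches are $B$-balanced from $k_*$ and that*
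$$q_{\min}(w_{k_*})\ge A\log(2+\|w_{k_*}\|),\qquad\|m_{k_*-1}\|\le(2+\|w_{k_*}\|)^{-A},\qquad\|v_{k_*-1}\|_\infty\le V.\tag{4}$$
*Then:*

- *$h_k$ converges to a positive vector $h_\infty$. It equals $\mathbf 1$ for SGD and $\psi(0)\mathbf 1$ for RMSProp and Adam.*
- *There are times $k_0<k_1<\cdots$ such that $z_n=w_{k_n}$ satisfies the hypotheses of Theorem 2 with $h=h_\infty$, and*
$$\alpha_n=\eta\,(k_{n+1}-k_n)\,\rho_n^{L-2}E(z_n),\qquad\|w_k-z_n\|\le1\quad(k_n\le k\le k_{n+1}).\tag{5}$$

Combining the two theorems gives the formal version of Theorem 1.

**Theorem 4.** *Under Assumptions 1 and 2, the following are equivalent for any run of any of the four algorithms.*

*(a) For some $B$, $V$ and one time $k_*$, the batches are $B$-balanced from $k_*$ and (4) holds with $A=A(B,V)$.*

*(b) $q_{\min}(w_k)/\log(2+\|w_k\|)\to\infty$.*

*(c) $\|w_k\|\to\infty$, $h_k$ converges to a positive vector $h_\infty$, and $w_k/\|w_k\|$ converges to a KKT direction $\bar w$ of $(\mathcal P_{h_\infty})$.*

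*In that case $q_{\min}(w_k)/\log k\to1$, and $\big\|w_k/\|w_k\|-\bar w\big\|=O((\log\log k)^{-c})$ for some $c>0$.*

Theorems 3 and 4 are proved in Appendix C.

### 4.3 Discussions

First, for tame networks, the discrete runs covered by Wang et al. (2021) with a constant learning rate have diverging norm and a normalized margin bounded away from zero. The same holds for the runs covered by Schechtman & Schreuder (2025). All these runs satisfy (b), so Theorem 4 upgrades both results to convergence with a rate. It also shows that momentum and sampling do not change the distinction found by Wang et al.: Adam and RMSProp select the Euclidean problem, while AdaGrad selects a weighted one.

Second, (4) asks only for a normalized margin of order $\log\|w\|/\|w\|^L$ at one time. For every learning rate, it holds at $k_*=1$ when the initial point is a large multiple of any separating parameter.

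Third, the result has limits. It concerns the late phase of training and does not say that every initialization reaches (4). Condition (4) asks for more than the one-time separability that suffices for flows, although by Theorem 4 it holds on every run for which the conclusion holds. The constants are not explicit, and $\varepsilon=0$ is not covered.

## 5 Proof Sketch of Theorem 2

The proof has three stages: (I) a chain rule that tolerates perturbations, (II) a lower bound on the surrogate margin, and (III) convergence on the sphere. Complete proofs are in Appendices A and B.

### 5.1 A Robust Chain Rule

When iterates oscillate across a kink, the first-order expansion of a single step has an error as large as the step. The remedy is to expand over longer intervals, chosen to begin and end very close to the kink. Below, $\mu_f(y)$ is the norm of the gradient of $f$ along the stratum through $y$ (see Appendix A.1).

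**Lemma 1.** *Fix finitely many tame pairs, a closed ball $K$ and $\Lambda\ge1$. There are $b\in(0,1)$ and $C$ such that the following holds for all sufficiently small $\sigma>0$. Let $J$ be a compact interval of length at most $1$, and let $x:J\to K$ be $\Lambda$-Lipschitz. Then $J$ has a finite partition into intervals $I=[s,t]$ of length at most $\sigma^b$ such that each of the pairs $(f,G)$ satisfies*
$$\sum_I\ \sup_{a\in G^\sigma(x(I))}\big|f(x(t))-f(x(s))-\langle a,x(t)-x(s)\rangle\big|\le C\sigma^b.\tag{6}$$
*Moreover, for each $I$ there is a point $y$ with*
$$\|y-x(s)\|\le\sigma^b,\qquad\mu_f(y)\le\|a\|+\sigma^b\quad\text{for all }a\in G^\sigma(x(I)).\tag{7}$$

### 5.2 Surrogate Margin

Put $\tilde\gamma_n=F(z_n)/\rho_n^L$ and $t_n=\sum_{j<n}\alpha_j$. On the intervals of Lemma 1, the monotonicity argument for flows holds up to errors. These errors are summable because $\rho_n$ grows exponentially in $t_n$.

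**Lemma 2.** *For every $\Gamma$ there are $P\ge3L+1$, $\bar\rho$ and $C$ such that the following holds. Every finite or infinite approximate adaptive sequence of order $P$ that has $h\in[\Gamma^{-1},\Gamma]^p$ and satisfies (3) obeys*
$$\tilde\gamma_n\ge\tfrac12\tilde\gamma_0,\qquad\tfrac14\tilde\gamma_0\,\alpha_n\le\log\frac{\rho_{n+1}}{\rho_n}\le C\alpha_n,\qquad\sum_n\frac{\alpha_n}{\rho_n}\le C\rho_0^{L-1}.$$

### 5.3 Convergence to a KKT Point

As $\rho_n$ grows, the weights $\lambda_i$ concentrate on examples of nearly minimal margin. In the time $t_n$, the direction therefore follows the subgradient flow of $q_{\min}$ on the sphere up to an exponentially small error. The next lemma completes the argument.

**Lemma 3.** *Let $(f,G)$ be a tame pair, and let $x:[0,\infty)\to\mathbb R^p$ be bounded and Lipschitz. Suppose that $\dot x(t)\in G^{\sigma(t)}(x(t))$ almost everywhere, where $\sigma(t)=C_0e^{-c_0t}$ and $C_0,c_0>0$. Then there are $c>0$ and $x_\infty$ with $0\in G(x_\infty)$ and $\|x(t)-x_\infty\|=O(t^{-c})$.*

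## 6 A Slowly Converging Example

Apply one filter $w=(w^{(1)},w^{(2)})$ by $L$ successive unpadded convolutions to an input $x\in\mathbb R^{L+1}$. The output is $\sum_j\binom Lj(w^{(1)})^{L-j}(w^{(2)})^jx_j$, so a suitable input produces any binary form of degree $L$. For even $L\ge4$, take a single training example with
$$q(w)=\|w\|^L-(w^{(2)})^L,\qquad D(w)=\{\nabla q(w)\}.$$

**Proposition 1.** *For SGD, RMSProp and Adam with any hyperparameters, this example has a run satisfying (4) with*
$$\big\|w_k/\|w_k\|-\bar w\big\|=\Theta\big((\log\log k)^{-1/(L-2)}\big).$$

Thus the double logarithm in Theorem 4 is unavoidable, and no single exponent works for all networks. The proof is in Appendix D.

## 7 Conclusion

On tame homogeneous networks, one sufficiently good iterate forces the standard discrete optimizers to converge in direction to a KKT point, at a rate whose form is optimal. Natural next questions are explicit constants for ReLU architectures and the case $\varepsilon=0$.

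## Appendix A: Preliminaries and the Robust Chain Rule

### A.1 Facts from Tame Geometry

Fact (T1) is the projection formula of Bolte et al. (2007) and Bolte & Pauwels (2021), applied to a common refinement of stratifications. For (T2)–(T4), see van den Dries & Miller (1996).

**(T1)** Given finitely many tame pairs, $\mathbb R^p$ has a finite partition into tame $C^1$ manifolds, called strata, with the following properties. The frontier of each stratum is a union of strata of lower dimension. For each pair $(f,G)$ and stratum $M$, the restriction $f|_M$ is $C^1$. For $y\in M$, every $a\in G(y)$ projects orthogonally onto $T_yM$ as $\nabla_Mf(y)$.

**(T2)** A tame function on $(0,1)$ is $C^1$ and monotone near $0$. It either vanishes near $0$ or is asymptotic to a nonzero multiple of a power of $t$.

**(T3)** A tame family of nonempty sets has a tame selection.

**(T4)** Let $\varphi_1,\varphi_2$ be continuous tame functions on a compact tame set. If $\varphi_2$ vanishes wherever $\varphi_1$ does, then $|\varphi_2|\le C|\varphi_1|^c$ for some $C,c>0$.

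For $y\in M$, set $\mu_f(y)=\|\nabla_Mf(y)\|$. We need the Łojasiewicz gradient inequality in the following form. The argument is that of Kurdyka (1998).

**Lemma 4.** *For a ball $K$ and $f^*\in\mathbb R$, there is $\theta\in(\frac12,1)$ such that $|f(y)-f^*|^\theta\le\mu_f(y)$ whenever $y\in K$ and $|f(y)-f^*|$ is sufficiently small.*

*Proof.* Let $\varphi(t)=\min\{1,\inf\{\mu_f(y):y\in K,\ |f(y)-f^*|=t\}\}$. By (T2), either the claim holds or $\varphi(t)<Ct$ for all small $t$.

In the second case, (T3) gives a tame curve $y(t)\in K$ with $|f(y(t))-f^*|=t$ and $\mu_f(y(t))<Ct$. Near $0$ this curve is $C^1$, lies in one stratum and has monotone coordinates. In particular it has finite length. But $1=|(f\circ y)'(t)|\le Ct\|\dot y(t)\|$ forces infinite length, a contradiction. ∎

### A.2 Proof of Lemma 1

Let $X_j$ be the union of the strata of dimension at most $j$. These sets are closed, with $X_{-1}=\emptyset$ and $X_p=\mathbb R^p$. Distances to $\emptyset$ are infinite. Let $K'$ be the closed $1$-neighborhood of $K$.

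**Step 1: a local estimate.** We claim that there is $\kappa\ge1$ such that the following holds for all small $\zeta>0$, with $R=\zeta^\kappa$. If $y\in X_j\cap K'$, $\operatorname{dist}(y,X_{j-1})\ge\zeta$ and $a\in G^R(y)$, then
$$\mu_f(y)\le\|a\|+\zeta,\qquad|f(y')-f(y)-\langle a,y'-y\rangle|\le\zeta\|y'-y\|\tag{8}$$
for all $y'\in X_j$ with $\|y'-y\|\le R$.

Fix $\zeta$ and suppose that no $R>0$ works. Then, for some $j$ and some pair, there are violations $(y_n,y_n',a_n)$ with $R_n\to0$. Along a subsequence, $y_n,y_n'\to y\in X_j\setminus X_{j-1}$ and $a_n\to a$. Since $G$ is locally bounded with closed graph and convex values, $a\in G(y)$.

Near $y$, the set $X_j$ coincides with the stratum $M$ through $y$. Hence $\mu_f(y_n)\to\mu_f(y)\le\|a\|$, and the first inequality holds for large $n$. So the second must fail, which forces $y_n'\ne y_n$. Along a further subsequence, $(y_n'-y_n)/\|y_n'-y_n\|\to e\in T_yM$. Since $f|_M$ is $C^1$,
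$$\frac{f(y_n')-f(y_n)}{\|y_n'-y_n\|}\to\langle\nabla_Mf(y),e\rangle=\langle a,e\rangle .$$
This contradicts the failure of the second inequality.

The supremum of the valid radii $R\le1$ is therefore a positive function of $\zeta$. It is tame, because convex hulls are definable by Carathéodory's theorem. By (T2), it exceeds $\zeta^\kappa$ for some $\kappa\geq1$ and all small $\zeta$.

**Step 2: the partition.** Put $b=(2\kappa+2)^{-(p+1)}$ and
$$\zeta_0=\sigma^b,\qquad\tau_j=\zeta_j^{\kappa+1},\qquad\zeta_{j+1}=\tau_j^2\qquad(0\le j\le p).$$
Then $\zeta_{p+1}=\sigma$.

We proceed in stages $j=0,\dots,p$. Stage $j$ receives closed intervals on which $\operatorname{dist}(x(\cdot),X_{j-1})\ge2\zeta_j$. Stage $0$ receives $J$. Cut each received interval into the least possible number of pieces of length at most $\tau_j$, and treat each piece as follows.

- If $\operatorname{dist}(x(\cdot),X_j)>2\zeta_{j+1}$ throughout the piece, pass it to stage $j+1$.
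- Otherwise, let $s\le t$ be the first and last times in the piece at which this distance is at most $2\zeta_{j+1}$. Put $[s,t]$ in the partition, and pass on the closures of the at most two remaining intervals.

Degenerate intervals are discarded. By continuity, the intervals passed on meet the requirement of stage $j+1$. Nothing remains after stage $p$.

Let $n_j$ be the number of pieces at stage $j$. Then $n_0\le\tau_0^{-1}+1$ and $n_j\le\tau_j^{-1}+2n_{j-1}$. For small $\sigma$ we have $\tau_j\le\tau_{j-1}/4$, so $n_j\le2/\tau_j$.

**Step 3: the errors.** Let $I=[s,t]$ be selected at stage $j$, and let $y,y'\in X_j$ be nearest points to $x(s),x(t)$. Then $\operatorname{dist}(y,X_{j-1})\ge2\zeta_j-2\zeta_{j+1}\ge\zeta_j$. Since $\sigma\le\zeta_{j+1}\le\tau_j$ and $(\Lambda+4)\tau_j\le\zeta_j^\kappa$, we also have
$$\|y'-y\|\le\zeta_j^\kappa,\qquad G^\sigma(x(I))\subset G^{\zeta_j^\kappa}(y).$$
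Thus (8) applies with $\zeta=\zeta_j$, and its first part gives (7).

Replacing $y,y'$ by $x(s),x(t)$ in the second part costs $O(\zeta_{j+1})$. So the term of (6) belonging to $I$ is at most $\Lambda\zeta_j|I|+C\tau_j^2$. The total is at most
$$\Lambda\zeta_0+C\sum_jn_j\tau_j^2\le C\sigma^b .\qquad∎$$

## Appendix B: Proof of Theorem 2

### B.1 Proof of Lemma 2

Constants here depend only on $\Gamma$ and the pairs $(q_i,D_i)$. When $\rho_j$ is large, expanding the update in Definition 1 gives
$$\log\frac{\rho_{j+1}}{\rho_j}=\alpha_j\big(\langle d_j,u_j\rangle+O(\delta_j)\big),\qquad\frac{u_{j+1}-u_j}{\alpha_j}=h\odot d_j-\langle d_j,u_j\rangle u_j+O(\delta_j).\tag{9}$$
By (1) and $F\le q_{\min}$,
$$\langle d_j,u_j\rangle=L\sum_i\lambda_i(z_j)q_i(u_j)+O(\delta_j)\ge L\tilde\gamma_j-C\delta_j .$$
By (3), $\rho_0^{-L}\le\tilde\gamma_0\le C$.

Apply Lemma 1 to the pairs $(q_i,D_i)$, the ball of radius $\sqrt\Gamma$, and a bound $\Lambda$ for the difference quotient in (9). Let $b$ be the resulting exponent, and set $P=(3L+1)/b$.

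Assume inductively that $\tilde\gamma_j\ge\tilde\gamma_0/2$ for $j<n$. For large $\bar\rho$, the estimates above give, successively for $j=0,\dots,n-1$,
$$\tfrac14\tilde\gamma_0\alpha_j\le\log(\rho_{j+1}/\rho_j)\le C\alpha_j .\tag{10}$$
Interpolate $u_j$ and $\log\rho_j$ linearly between the times $t_j$. On $[0,t_n]$, the curve $u(t)$ is $\Lambda$-Lipschitz, and $\rho(t)$ is increasing with $\rho(t)\ge\rho_0e^{\tilde\gamma_0t/4}$.

Define
$$S(\rho,x)=-\rho^{-L}\log\sum_ie^{-\rho^Lq_i(x)},$$
so that $\tilde\gamma_j=S(\rho_j,u_j)$. This is minus the logarithm of the $\ell_{\rho^L}$ norm of $(e^{-q_i(x)})_i$. Hence it is nondecreasing in $\rho$.

For an integer $l$, consider the window $J=[l,l+1]\cap[0,t_n]$ and put $\varrho=\rho(l)$. Every step $j$ meeting $J$ has $\rho_j=\Theta(\varrho)$. Apply Lemma 1 on $J$ with $\sigma=C\varrho^{-P}$. For large $C$, every step $j$ meeting an interval $I=[s,t]$ of the partition satisfies $\alpha_j\le\sigma$ and $b_{j,i}\in D_i^\sigma(u(I))$. So the time average $\bar b_i$ of $b_{j,i}$ over $I$ also lies in $D_i^\sigma(u(I))$.

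Monotonicity in $\rho$ and the mean value theorem for log-sum-exp give
$$S(\rho(t),u(t))-S(\rho(s),u(s))\ge\sum_i\bar\lambda_i\big(q_i(u(t))-q_i(u(s))\big).\tag{11}$$
Here $\bar\lambda$ is the softmax of a point on the segment between $(-\rho(s)^Lq_i(u(s)))_i$ and $(-\rho(s)^Lq_i(u(t)))_i$.

Put $\Delta=\varrho^L\sigma^b$. Softmax is Lipschitz, so $\|\bar\lambda-\lambda(z_j)\|=O(\Delta)$ for every step $j$ meeting $I$. Fix one such $j$ and let $\bar d=\sum_i\bar\lambda_i\bar b_i$. Averaging (9) over $I$ yields
$$\langle\bar d,u(t)-u(s)\rangle=|I|\big(\langle\bar d,h\odot\bar d\rangle-\langle\bar d,u_j\rangle^2+O(\Delta)\big)\ge-C\Delta|I| .$$
The inequality is Cauchy–Schwarz, using $\|u_j\|_h=1$.

Sum (11) over $I$ and apply (6) to each $(q_i,D_i)$ with $a=\bar b_i$. It follows that $S$ decreases by at most $C\Delta\le C\varrho^{-2L-1}$ across the window. Summing over windows,
$$\tilde\gamma_0-\tilde\gamma_n\le C\rho_0^{-2L-1}\sum_{l\ge0}e^{-\tilde\gamma_0l/4}\le\frac{C\rho_0^{-2L-1}}{\tilde\gamma_0}\le\frac{C\tilde\gamma_0}{\rho_0}\le\frac{\tilde\gamma_0}2 .$$
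This closes the induction, so (10) holds for every step. Finally,
$$\sum_j\frac{\alpha_j}{\rho_j}\le\frac1{\rho_0}\sum_j\alpha_je^{-\tilde\gamma_0t_j/4}\le\frac C{\rho_0\tilde\gamma_0}\le C\rho_0^{L-1}.\qquad∎$$

### B.2 Proof of Lemma 3

For large integers $n$, apply Lemma 1 on $[n,n+1]$ with $\sigma=\sigma(n)$. Put $\zeta_n=\sigma(n)^b$, which decays geometrically. For $I=[s,t]$, the mean velocity $a_I=(x(t)-x(s))/|I|$ lies in the compact convex set $G^\sigma(x(I))$. By (6), every partition point $s$ satisfies
$$\Big|f(x(s))-f(x(n))-\sum_{I\subset[n,s]}|I|\,\|a_I\|^2\Big|\le C\zeta_n .\tag{12}$$

Let $e_n=\zeta_n+\sum_I|I|\,\|a_I\|^2$, with the sum over the partition of $[n,n+1]$. Since $f\circ x$ is bounded, (12) shows that $\sum_ne_n<\infty$ and that $f(x(n))$ has a limit $f^*$. Put $R_n=\sum_{j\ge n}e_j$. For partition points $s\in[n,n+1]$, (12) also gives
$$R_{n+1}-C\zeta_n\le f^*-f(x(s))\le CR_n .$$

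Choose $I=[s,t]$ with $\|a_I\|^2\le e_n$, and let $y$ be the point in (7). Then $\mu_f(y)\le C\sqrt{e_n}$ and $|f(y)-f(x(s))|\le C\zeta_n$. For large $n$, Lemma 4 applies to $y$, so
$$R_n\le e_n+C\zeta_n+|f(y)-f^*|\le Ce_n+Ce_n^{1/(2\theta)}\le Ce_n^{1/(2\theta)} .$$
Thus $R_n-R_{n+1}=e_n\ge cR_n^{2\theta}$. Convexity of $t^{1-2\theta}$ and concavity of $t^{1-\theta}$ now give
$$R_{n+1}^{1-2\theta}-R_n^{1-2\theta}\ge c,\qquad\sqrt{e_n}\le Ce_nR_n^{-\theta}\le C\big(R_n^{1-\theta}-R_{n+1}^{1-\theta}\big).$$

The diameter of $x([n,n+1])$ is at most $\sum_I|I|\,\|a_I\|+C\zeta_n\le C\sqrt{e_n}$. Hence $x(t)$ has a limit $x_\infty$, and
$$\sup_{t\ge n}\|x(t)-x_\infty\|\le CR_n^{1-\theta}=O\big(n^{-(1-\theta)/(2\theta-1)}\big).$$

Finally, $x(n+1)-x(n)$ tends to $0$ and lies in $G^{\sigma_n'}(x_\infty)$ for some $\sigma_n'\to0$. Therefore $0\in G(x_\infty)$. ∎

### B.3 Verification of the KKT Condition

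Take $P$ and $\bar\rho$ from Lemma 2. That lemma gives $\log(\rho_n/\rho_0)=\Theta(t_n)$, so $\rho_n\uparrow\infty$. It also gives $q_{\min}(u_n)\ge\tilde\gamma_0/2$.

Replace $z_n$ by $h^{-1/2}\odot z_n$, $q_i$ by $q_i(h^{1/2}\odot\cdot)$, and $D_i$ by $h^{1/2}\odot D_i(h^{1/2}\odot\cdot)$. This multiplies the error radii by at most $\sqrt\Gamma$ and maps the KKT points of $(\mathcal P_h)$ onto those of $(\mathcal P_{\mathbf 1})$. So we may assume $h=\mathbf 1$.

Let $\bar D(x)$ be the convex hull of the sets $D_i(x)$ with $q_i(x)=q_{\min}(x)$. Then $(q_{\min},\bar D)$ is a tame pair. The graph is closed because an inactive index remains inactive nearby. The chain rule holds because, along a curve, the nonnegative function $q_i-q_{\min}$ has zero derivative at each of its zeros where it is differentiable.

Put $\chi(x)=1+\frac L2(1-\|x\|^2)$. By the product rule,
$$f=\chi\,q_{\min},\qquad G=\chi\bar D+q_{\min}\nabla\chi$$
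is also a tame pair. By (1), on the unit sphere,
$$G(x)=\bar D(x)-Lq_{\min}(x)x=\{a-\langle a,x\rangle x:a\in\bar D(x)\}.$$

On the compact set $\{(x,a):\|x\|\le2,\ a\in D_i(x)\}$, fact (T4) therefore gives
$$\operatorname{dist}\big((x,a-\langle a,x\rangle x),\operatorname{graph}G\big)\le C\big(q_i(x)-q_{\min}(x)+\big|\|x\|-1\big|\big)^c.\tag{13}$$

An index with $q_i(u_n)>q_{\min}(u_n)+\rho_n^{-1/2}$ has weight $\lambda_i(z_n)\le e^{-\sqrt{\rho_n}}$. For any other index, $b_{n,i}$ is within $O(\delta_n)$ of a convex combination of vectors $a\in D_i(x)$ with $\|x-u_n\|=O(\delta_n)$. For these $(x,a)$, the right side of (13) is $O(\rho_n^{-c})$. By (9),
$$(u_{n+1}-u_n)/\alpha_n\in G^{C\rho_n^{-c}}(u_n).$$

Since $\rho_n$ grows exponentially in $t_n$, the interpolation $u(t)$ satisfies the hypothesis of Lemma 3. Thus
$$\|u_n-u_\infty\|=O(t_n^{-c})=O((\log\rho_n)^{-c}),\qquad0\in G(u_\infty).$$

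Let $\gamma=q_{\min}(u_\infty)>0$. Then $L\gamma u_\infty$ is a convex combination of elements of $D_i(u_\infty)$ over active indices $i$. By homogeneity, $\gamma^{-1/L}u_\infty$ is a KKT point. ∎

## Appendix C: Proof of Results for Adaptive Algorithms

Choose $\Gamma$ so that $1,\psi(0),\psi(V+1)\in[\Gamma^{-1},\Gamma]$, and take $P,\bar\rho$ from Lemma 2. Put $Q=A/20$ and $\beta=\max\{\beta_1,\beta_2\}$. In C.1 and C.2, constants depend on the network, the data, the hyperparameters, $B$ and $V$. They do not depend on $A$ or on the run, and we take $A$ sufficiently large. Note that $\|h_k\|\le C$ always, and that $\psi$ is $\frac12$-Hölder.

### C.1 One Block of Iterations

For a time $k\ge k_*$, write $z=w_k$, $r=\|z\|$, $E=E(z)$ and $T=\lceil r^Q\rceil$. The *block* starting at $k$ consists of the iterations $k,\dots,k+T-1$.

- Call $k$ *admissible* if $r\ge2$, $E\le r^{-4Q}$, $\|m_{k-1}\|\le r^{-3Q}$ and $\|v_{k-1}\|_\infty\le V+1$.
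- Call $k$ *settled* if $\|m_{k-1}\|\le r^LE$, $\beta^k\le E$ and, for RMSProp and Adam, $\|v_{k-1}\|_\infty\le E$.

At an admissible time, $4Q\log r\le F(z)\le Cr^L$. So $r$ is as large as we wish once $A$ is large. Moreover, $\log T\le Cr^L$ and $\beta^T\le E^2$.

**Lemma 5.** *If $k$ is admissible, then $k+T$ is settled. Moreover, for $k\le l\le k+T$,*
$$\|w_l-z\|\le r^{-2Q},\qquad|q_i(w_l)-q_i(z)|\le r^{-Q},\qquad\|g_l\|\le Cr^{L-1}E.\tag{14}$$

*Proof.* The first bound implies the other two, because $q_i$ is $Cr^{L-1}$-Lipschitz near $z$ and $D_i$ is bounded there by $Cr^{L-1}$. If (14) holds up to $l<k+T$, then
$$\|m_j\|\le\beta^{j-k+1}\|m_{k-1}\|+Cr^{L-1}E\qquad(k\le j\le l).\tag{15}$$
Hence $\|w_{l+1}-z\|\le C(r^{-3Q}+Tr^{L-1}E)\le r^{-2Q}$. This proves (14) by induction.

Since $\beta^T\le E^2$, we obtain $\|m_{k+T-1}\|\le Cr^{L-1}E$ and $\beta^{k+T}\le E^2$. For RMSProp and Adam we also obtain $\|v_{k+T-1}\|_\infty\le Cr^{2L-2}E^2$. As $E(w_{k+T})\ge E/2$ and $r$ is large, $k+T$ is settled. ∎

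**Lemma 6.** *Let $k$ be admissible and settled, with $\log(2+k-k_*)\le r^{2L}$. Let $h\in[\Gamma^{-1},\Gamma]^p$ satisfy*
$$\|h_l-h\|\le Cr^{-Q/2}\quad\text{throughout the block}.\tag{16}$$
*Put $\rho=\|z\|_h$. Then $z\mapsto w_{k+T}$ is a step as in Definition 1, of order $P$, with $\alpha=\eta T\rho^{L-2}E$.*

*Proof.* All sums over $l$ run over the block. By (15), $\|m_l\|\le Cr^LE$. The momentum recursion gives
$$\sum_lm_l=\sum_lg_l+\frac{\beta_1}{1-\beta_1}(m_{k-1}-m_{k+T-1}).$$
Together with (16), this yields
$$w_{k+T}-z=-\eta\,h\odot\sum_lg_l+O\big(TEr^{L-Q/2}\big).$$

By (14) and (2), respectively,
$$\omega_i(w_l)e^{-q_i(w_l)}=E\lambda_i(z)\big(1+O(r^{-Q})\big),\qquad\sum_l\xi_{l,i}=T\big(1+O(r^{L-Q/2})\big).$$
By homogeneity, $\rho^{1-L}a_{l,i}\in D_i(w_l/\rho)$. So the average $\tilde b_i$ of these vectors, with weights proportional to $\xi_{l,i}$, lies in $D_i^{r^{-Q}}(z/\rho)$. Consequently,
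$$w_{k+T}-z=\alpha\rho\;h\odot\sum_i\lambda_i(z)(\tilde b_i+e),\qquad\|e\|\le Cr^{L-Q/2}.$$
For large $Q$, both $r^{-Q}+\|e\|$ and $\alpha\le Cr^{L-2-3Q}$ are at most $\rho^{-P}$. ∎

For SGD, (16) holds with $h=\mathbf 1$. For RMSProp and Adam, it holds with $h=\psi(0)\mathbf 1$ at every admissible settled time. Indeed, $\|v_l\|_\infty\le E$ and $\beta^l\le E$ throughout the block, so $\|h_l-h\|\le C\sqrt E$.

### C.2 Proof of Theorem 3

By (4), $A\log2\le C\|w_{k_*}\|^L$ and $E(w_{k_*})\le N\|w_{k_*}\|^{-A}$. So $k_*$ is admissible. Define
$$k_0=k_*+\lceil\|w_{k_*}\|^Q\rceil,\qquad z_n=w_{k_n},\qquad r_n=\|z_n\|,\qquad T_n=\lceil r_n^Q\rceil,\qquad k_{n+1}=k_n+T_n .$$
Let $h^{(n)}$ be $\mathbf 1$ for SGD, $\psi(0)\mathbf 1$ for RMSProp and Adam, and $\psi(v_{k_n-1})$ for AdaGrad. We prove the following statement by induction.

> $(H_n)$ The times $k_0,\dots,k_n$ are settled, and $\|v_{k_n-1}\|_\infty\le V+1$. The points $z_0,\dots,z_n$ form an approximate adaptive sequence of order $P$ with conditioner $h^{(n)}$ and steps $\alpha_j=\eta T_j\rho_j^{L-2}E(z_j)$, where $\rho_j=\|z_j\|_{h^{(n)}}$.

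Lemma 5 gives $(H_0)$. For AdaGrad, (14) shows that the initial block adds at most $\frac12$ to each coordinate of $v$. Now assume $(H_n)$.

**The block times are admissible.** By (4) and (14),
$$F(z_0)\ge A\log\|w_{k_*}\|-\log(2N)\ge\tfrac A2\log\rho_0 .$$
So (3) holds and Lemma 2 applies. The $\rho_j$ increase, and for $j\le n$,
$$F(z_j)\ge\tfrac A4(\rho_j/\rho_0)^L\log\rho_0\ge\tfrac A4\log\rho_j\ge4Q\log r_j .$$
Each $k_j$ is settled, so it is also admissible.

**The elapsed time is controlled.** For $j'<j\le n$, the formula for $\alpha_{j'}$ gives $T_{j'}\le\alpha_{j'}e^{C\rho_j^L}$. Lemma 2 gives $t_j\le4\rho_0^L\log\rho_j$. Including the initial block, we get
$$\log(2+k_j-k_*)\le Cr_j^L\le r_j^{2L}.$$

**The AdaGrad conditioner varies little.** For $j\le j'\le n$ we have $r_{j'}\ge r_j/\Gamma\ge\sqrt{r_j}$. Define $\alpha_n$ by the same formula as the earlier steps. Admissibility gives $\alpha_n\le1$. By (14) and Lemma 2,
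$$\sum_{l=k_j}^{k_{n+1}-1}\|g_l\|^2\le C\sum_{j'=j}^n\frac{\alpha_{j'}}{\rho_{j'}}\,r_{j'}^{L+1-4Q}\le C\rho_0^{L-1}r_j^{(L+1-4Q)/2}\le r_j^{-Q}.\tag{17}$$
Taking $j=0$ gives $\|v_{k_{n+1}-1}\|_\infty\le V+1$. By the Hölder continuity of $\psi$, (16) holds on every block $j\le n$ with $h=h^{(n+1)}$.

For all four algorithms, Lemma 6 now applies to each block $j\le n$ with $h=h^{(n+1)}$. Lemma 5 shows that $k_{n+1}$ is settled. This proves $(H_{n+1})$.

**Passing to the limit.** The sequence $h^{(n)}$ is constant or coordinatewise nonincreasing, so it has a limit $h_\infty\in[\Gamma^{-1},\Gamma]^p$. Letting $n\to\infty$ shows that (16) holds on every block with $h=h_\infty$. By Lemmas 5 and 6, the whole sequence $(z_n)$ is an approximate adaptive sequence for $h_\infty$ and satisfies (5). Condition (3) holds as above.

If $\sum_n\alpha_n$ were finite, Lemma 2 would bound $\rho_n$. Then (5) would bound $\alpha_n$ away from zero, a contradiction. Hence $\sum_n\alpha_n=\infty$ and $r_n\to\infty$. Finally, (16) gives $h_k\to h_\infty$. ∎

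### C.3 Proof of Theorem 4

**(a) implies (c) and the rates.** Statement (c) follows from Theorems 2 and 3. Let $\gamma=q_{\min}(u_\infty)$, so that $F(z_n)=(\gamma+o(1))\rho_n^L$. By Lemma 2, $\rho_{n+1}-\rho_n=\Theta(\alpha_n\rho_n)\to0$. Thus (5) gives
$$k_{n+1}-k_n=(\rho_{n+1}-\rho_n)\,e^{(\gamma+o(1))\rho_n^L}.$$
Sum over all $j<n$ for an upper bound on $k_n$, and over those $j<n$ with $\rho_j\ge\rho_n-1$ for a lower bound. This gives
$$\log k_n=(\gamma+o(1))\rho_n^L .\tag{18}$$
Since $\|w_k-z_n\|\le1$ within each block, both rates follow from (18) and Theorem 2.

**(c) implies (b).** A KKT direction has positive margin, so $q_{\min}(w_k)\ge c\|w_k\|^L$ for large $k$.

**(b) implies (a).** In this part write $r_k=\|w_k\|$. By (b), $r_k\to\infty$ and $\|g_k\|=o(r_k^{-A})$ for every $A$. Hence $m_k\to0$, $w_{k+1}-w_k\to0$ and $r_{k+1}/r_k\to1$. The numbers $M_k=r_k^A\|m_{k-1}\|$ satisfy
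$$M_{k+1}\le(1+o(1))(\beta_1M_k+o(1)),$$
so $M_k\to0$. For every $A$, the first two conditions in (4) therefore hold at all large times. By Assumption 2, it remains to show that $v_k$ is bounded. This is immediate except for AdaGrad.

For AdaGrad, put $W_k=\|w_k\|_{h_{k-1}}^2$ and $s_k=\sum_i\xi_{k,i}\omega_i(w_k)e^{-q_i(w_k)}$. Since $h_k\le h_{k-1}$, identity (1) gives, for large $k$,
$$W_{k+1}-W_k\ge-2\eta\langle w_k,g_k\rangle\ge2\eta s_k\ge c\,r_k^{1-L}\|g_k\| .$$
Because $g_k$ decays faster than any power of $r_k$, it follows that $\|g_k\|^2\le r_k^{-8}(W_{k+1}-W_k)$ for large $k$. In particular, $\|v_{k-1}\|_\infty\le C+W_k$.

Using $1/\psi(v)\le C(1+\sqrt v)$, we obtain $W_k\le Cr_k^2(1+\sqrt{W_k})$, and so $W_k\le Cr_k^4$. Therefore
$$\|g_k\|^2\le C\,\frac{W_{k+1}-W_k}{W_kW_{k+1}}=C\Big(\frac1{W_k}-\frac1{W_{k+1}}\Big).$$
The right side is summable, so $v_k$ is bounded. ∎

## Appendix D: Proof of Proposition 1

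Fix a small $\phi^*>0$. Start at polar angle $\phi^*/2$ with a large norm, so that (4) holds at $k_*=1$. Let $(r_n,\phi_n)$ be the polar coordinates of the points $z_n$ of Theorem 3, and put $s_n=\log(r_{n+1}/r_n)$. By (14), $1/r_0\le\phi_0\le\phi^*$.

The conditioner $h_\infty$ is isotropic and $q$ is smooth. So Definition 1 gives, with $\alpha_n'$ a constant multiple of $\alpha_n$,
$$s_n=\alpha_n'\big(1-\sin^L\phi_n+O(r_n^{-P})\big),\qquad\phi_n-\phi_{n+1}=\alpha_n'\big(\sin^{L-1}\phi_n\cos\phi_n+O(r_n^{-P})\big).$$

Suppose that $1/r_n\le\phi_n\le\phi^*$. Since $P\ge L$, we have $r_n^{-P}\le\phi_n^{L-1}/r_n$. For small $\phi^*$ and large $r_0$, it follows that $0<s_n\le1$ and
$$\tfrac12s_n\phi_n^{L-1}\le\phi_n-\phi_{n+1}\le2s_n\phi_n^{L-1}.$$
Then $r_{n+1}\phi_{n+1}\ge r_n\phi_ne^{s_n}(1-s_n/2)\ge r_n\phi_n$. By induction, the supposition holds for all $n$.

Consequently $\phi_{n+1}^{2-L}-\phi_n^{2-L}=\Theta(s_n)$, and summing gives $\phi_n=\Theta((\log r_n)^{-1/(L-2)})$. In particular, $\bar w=(1,0)$. Within a block the angle changes by $O(1/r_n)$, and (18) gives $\log r_n=\Theta(\log\log k_n)$. This proves the stated rate. ∎
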